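# Limits of Pruning in the Coherence and RIP Analysis of Weak Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and de Hoog bounded the restricted isometry constant by the global 2-coherence $\nu_k$ and derived recovery conditions for weak orthogonal matching pursuit (WOMP). We ask how far these results improve when atoms may be discarded or the dictionary may be split. For even $N\ge4$, $0<M\le 1/(N-1)$ and fixed $p>0$, we construct a very large dictionary of coherence at most $M$ in which every fraction $p$ of the atoms contains, up to a prescribed error, every $N$-atom dictionary of coherence at most $M$. Thus, when the number of atoms is unrestricted, the bound keeps its sharp constant after any pruning that retains a fixed fraction. For $k\ge3$, so do the coherence and 2-coherence conditions for $k$-step recovery. For each fixed $r\ge2$ we also construct dictionaries with $d$ atoms, $d$ polynomial in $k$, and $\nu_k=O(1/\log d)$, in which every partition into $r$ parts leaves at most $k$ nearly dependent atoms in one part. The order $1/\log d$ is the smallest possible.

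## I. Introduction

Compressive sensing seeks a vector $a\in\mathbb R^d$ from data $f=\Phi a$, where $\Phi\in\mathbb R^{n\times d}$ and $a$ is *$k$-sparse*, that is, has at most $k$ nonzero entries. We call $\Phi$ a dictionary. Its columns $\phi_i$, the atoms, always have unit norm. Recovery guarantees usually involve one of two quantities.

**Definition 1.1.** The *restricted isometry constant* (RIC) $\delta_k$ is the maximum of $\big|\|\Phi a\|_2^2-1\big|$ over $k$-sparse unit vectors $a$.

**Definition 1.2.** The *mutual coherence* is $M(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

Yang and de Hoog [1] linked them through the global 2-coherence $\nu_k$, recalled in Section II. They proved
$$\nu_{k-1}\le\delta_k\le\sqrt{k-1}\,\nu_{k-1}\le(k-1)M(\Phi).\tag{1}$$
They also showed that WOMP with weakness parameter $\rho$ recovers every $k$-sparse vector in $k$ iterations under any of the conditions
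$$\sqrt k\,\nu_k<\rho(1-\delta_k),\tag{2a}$$
$$\sqrt k\,\nu_k<\rho\big(1-\sqrt{k-1}\,\nu_{k-1}\big),\tag{2b}$$
$$kM(\Phi)<\rho\big(1-(k-1)M(\Phi)\big).\tag{2c}$$
By (1), condition (2c) implies (2b), which implies (2a).

For $\rho=1$, condition (2c) is known to be sharp [2], [3], and Mo [4] found the sharp RIC condition for matrices whose columns need not be normalized. The standard counterexample to (2c) is a regular simplex, and it is easy to repair. After all but a fraction $p$ of its atoms are discarded, the Gram matrix has no eigenvalue below $1-p$.

Passing to a subdictionary is indeed a standard way to beat coherence bounds. It underlies restricted invertibility and paving [5], [6], the theory of random supports [7], and the explicit matrices of [8], [9]. This raises the question of whether (1) and (2) can always be improved on a well-chosen large subdictionary. We give two constructions that limit any such improvement.

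- If $d$ is unrestricted, even the constants cannot be improved. This applies to the upper bounds in (1) and, for $k\ge3$, to (2a)–(2c), whatever fixed fraction of the atoms is kept (Theorem 3.1 and its corollaries).
- Suppose the bound may depend on $d$, the dictionary is split into a fixed number $r\ge2$ of parts, and only the lower isometry inequality is required. Then the threshold is $\nu_k\asymp1/\log d$. Theorem 3.4 gives the obstruction, and Proposition 3.5 confirms that its order is optimal.

The closest earlier result to the first construction is the theorem of Frankl and Rödl [10] that dense subsets of suitable finite point sets contain a prescribed simplex. That theorem does not bound the coherence of the point set, whereas we allow no increase in coherence at all. The closest to the second is the lower bound of Błasiok, Lopatto, Luh, Marcinek and Rao [11] for randomly subsampled Walsh matrices. We borrow their second moment argument over subspaces. Our example must in addition have very small coherence and defeat every partition.

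## II. Global 2-Coherence and Subdictionaries

Write $[d]=\{1,\dots,d\}$, and let $\Phi_T$ consist of the atoms indexed by $T\subseteq[d]$.

**Definition 2.1** ([1]). The *global 2-coherence* is
$$\nu_k(\Phi)=\max_{i}\ \max_{\Lambda\not\ni i,\ |\Lambda|\le k}\Big(\sum_{j\in\Lambda}\langle\phi_i,\phi_j\rangle^2\Big)^{1/2}.$$

**Definition 2.2.** The *lower RIC* $\delta_k^-(\Phi_T)$ is the maximum of $1-\|\Phi a\|_2^2$ over $k$-sparse unit vectors $a$ supported in $T$. It is $0$ if $T$ is empty.

Clearly $\delta_k^-\le\delta_k$. The proof of (2a) in [1] uses only $\delta_k^-$.

Each construction rests on one lemma. A *line* in $[N]^m$ is a sequence of words $(x^1,\dots,x^N)$ such that $x^i$ has the letter $i$ on a fixed nonempty set of *wildcard* coordinates, and all the words agree elsewhere.

**Lemma 2.3.** Let $N\ge3$, let $p\in(0,1)$, and let $U$ be a nonempty finite set. For all large $m$ there is a map $c:[N]^m\to U$ with the following property. For every $T\subseteq[N]^m$ with $|T|\ge pN^m$, there is $U'\subseteq U$ with $|U'|\ge p|U|/4$ such that every element of $(U')^N$ equals $(c(x^1),\dots,c(x^N))$ for some line contained in $T$.

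In the second lemma, $I_R$ denotes the columns of the identity matrix indexed by $R$.

**Lemma 2.4.** Fix $p,\epsilon\in(0,1)$. For every large even $\ell$, with $Q=2^\ell$, there are an integer $k$ with
$$Q\le k\le C(p,\epsilon)\,Q^2/\ell^2$$
and a $Q^2\times Q^3$ dictionary $A$, with entries $\pm1/Q$ and $M(A)\le1/Q$, such that the following holds. Call a set $R$ of rows *fragile* if
$$\delta_k^-([I_R,A_J])\ge1-\epsilon\quad\text{for every column set $J$ with }|J|\ge pQ^3/2 .$$
If $R$ contains each row independently with a common probability at least $p$, then $R$ is fragile with probability at least $1-\theta_\ell$, where $\theta_\ell\to0$.

## III. Main Results

WOMP [12] starts with the residual $r_0=f$. At each iteration it selects any atom $\phi_i$ with
$$|\langle r_s,\phi_i\rangle|\ge\rho\max_j|\langle r_s,\phi_j\rangle| .$$
It then fits $f$ by least squares on all the selected atoms, and $r_{s+1}$ is the error of this fit. Orthogonal matching pursuit is the case $\rho=1$.

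**Theorem 3.1.** Let $N\ge4$ be even, $0<M\le1/(N-1)$, and $p,\epsilon\in(0,1)$. There are dictionaries $\Phi\in\mathbb R^{n\times d}$, with $d$ arbitrarily large, $n\le C(M,\epsilon)\ln d$ and $M(\Phi)\le M$, that have the following property.

For every $T\subseteq[d]$ with $|T|\ge pd$, and every symmetric $N\times N$ matrix $G$ with unit diagonal and off-diagonal entries in $[-M,M]$, some $N$ distinct atoms of $\Phi_T$ have a Gram matrix within $\epsilon$ of $G$ in every entry.

Take all off-diagonal entries of $G$ equal to $-M$, and test with a constant vector on $k$ of the atoms. This gives the following.

**Corollary 3.2.** For these dictionaries, every $T$ with $|T|\ge pd$ and every $2\le k\le N$ satisfy
$$(k-1)(M-\epsilon)\le\delta_k^-(\Phi_T)\le\sqrt{k-1}\,\nu_{k-1}(\Phi)\le(k-1)M .$$

The recovery conditions are sharp in the same sense.

**Corollary 3.3.** Let $k\ge3$, $\rho\in(0,1]$, $\rho'>\rho$ and $p\in(0,1)$. There is a dictionary that satisfies (2a)–(2c) with $\rho'$ in place of $\rho$ and has the following property. On every subdictionary with at least $pd$ atoms, some run of WOMP with parameter $\rho$ fails to recover some $k$-sparse vector in $k$ iterations. If $\rho=1$, every run fails on that vector.

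These dictionaries are enormous, since their size comes from the density Hales–Jewett theorem. The next construction has polynomial size.

**Theorem 3.4.** For every integer $r\ge2$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For infinitely many $d$, there are a dictionary $\Phi$ with $d$ atoms and an integer $k$ with $d^{1/(10r)}\le k\le d$ such that
$$\nu_k(\Phi)\le\sqrt k\,M(\Phi)\le\frac{C}{\ln d},$$
and every partition $[d]=T_1\cup\dots\cup T_r$ has a part with $\delta_k^-(\Phi_{T_i})\ge1-\epsilon$.

On that part, noise of norm $\sqrt\epsilon$ makes some $k$-sparse unit vector indistinguishable from zero, for any algorithm.

We include the following bound to show that Theorem 3.4 has the optimal order. Its proof adapts the multiscale counting of Haviv and Regev [13] and the descent method of Burstein, Iosevich and Krause [14], followed by a duality argument of the kind described in [15].

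**Proposition 3.5.** For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, for all $r$ and $k$, every dictionary with $d\ge2$ atoms has a partition into $r$ possibly empty parts with
$$\max_i\delta_k^-(\Phi_{T_i})\le\frac{1+\eta}{r}+C_\eta\,\nu_k(\Phi)\ln d .$$

**Remark 3.6.** Fix $r\ge2$. If $\nu_k\ln d\to0$, all parts can have lower RIC at most $1/r+o(1)$. Hence, for $\epsilon<1/2$, the bound $C/\ln d$ in Theorem 3.4 cannot be replaced by $o(1/\ln d)$. Conversely, for $\eta<1$, the factor $\ln d$ in Proposition 3.5 cannot be replaced by a function of $d$ of smaller order.

## IV. Conclusion

Without a bound on the number of atoms, the upper bounds in (1) and, for $k\ge3$, the conditions (2) remain sharp after optimal pruning to a fixed fraction. For the lower RIC, splitting into $r\ge2$ parts replaces the factor $\sqrt{k-1}$ by one of order $\log d$, at an additive cost of about $1/r$. For fixed $r$, no smaller order in $d$ is possible. Theorem 3.4 concerns partitions, and we have not shown that its conclusion can hold for every subdictionary of fixed positive density.

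## Appendix

### Proof of Lemma 2.3

We use two published theorems.

*Density Hales–Jewett theorem* [16]. For all $N$ and $\gamma>0$ there is $m_0$ such that every subset of $[N]^{m_0}$ of density at least $\gamma$ contains a line.

*Container theorem* [17, Theorem 1.2]. Fix $N\ge3$ and $\theta\in(0,1)$. Consider an $N$-uniform hypergraph on $v$ vertices in which any two edges share at most one vertex, and whose average degree $D$ is large enough. Then there is a family of at most $2^{vD^{-1/(2N-1)}}$ vertex sets, called containers, such that each spans less than a fraction $\theta$ of the edges, and every set spanning no edge lies in a container.

Put $X=[N]^m$ and $\gamma=p/(2|U|^N)$. Take $m_0$ for density $\gamma/2$, and put $\theta=\frac\gamma2(N+1)^{-m_0}$. A *$j$-line* is a line with $j$ wildcards.

*Step 1: if $|Y|\ge\gamma|X|$, then $Y\subseteq X$ contains at least a fraction $\theta$ of the $j$-lines for some $j\le m_0$.*

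Consider the subcubes obtained by fixing all but $m_0$ coordinates. At least a fraction $\gamma/2$ of them meet $Y$ in density at least $\gamma/2$. So a subcube contains on average at least $\gamma/2$ lines of $Y$. Every $j$-line lies in the same number of subcubes, and a subcube has fewer than $(N+1)^{m_0}$ lines. If the claim failed, the average would be less than $\theta(N+1)^{m_0}=\gamma/2$.

*Step 2: choice of $c$.*

For $1\le j\le m_0$, let $\mathcal H_j$ have vertex set $X\times[N]$ and one edge $\{(x^i,i):i\in[N]\}$ for each $j$-line. Two vertices of an edge determine it. The average degree is $\binom mjN^{-j}$, which tends to infinity with $m$. Hence $\mathcal H_j$ has a family of $2^{o(|X|)}$ containers.

A *certificate* consists of a set $\mathcal F\subseteq U^N$ and a container $C_{f,j}$ of $\mathcal H_j$ for each $f\in\mathcal F$ and $j\le m_0$. There are $2^{o(|X|)}$ certificates. Given one, put $C_f=\bigcap_jC_{f,j}$ and
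$$U(x)=\{u\in U:\ (x,i)\in C_f\text{ whenever }f\in\mathcal F\text{ and }f_i=u\}.$$
Call $x$ *exceptional* if $c(x)\in U(x)$ and $|U(x)|<p|U|/4$.

Choose the values of $c$ independently and uniformly. By Hoeffding's inequality, a fixed certificate has at least $p|X|/2$ exceptional words with probability at most $e^{-p^2|X|/8}$. For large $m$ we can therefore fix $c$ so that every certificate has fewer than $p|X|/2$ exceptional words.

*Step 3: verification.*

Given $T$, let $\mathcal F$ be the set of sequences in $U^N$ that $c$ does not take on any line in $T$. For $f\in\mathcal F$, the set $\{(x,i):x\in T,\ c(x)=f_i\}$ spans no edge of $\mathcal H_j$, so it lies in some container $C_{f,j}$. For this certificate, $c(x)\in U(x)$ for all $x\in T$.

Let $Y_f=\{x:\{x\}\times[N]\subseteq C_f\}$. Each $j$-line in $Y_f$ gives an edge inside $C_{f,j}$, so Step 1 yields $|Y_f|<\gamma|X|$. Thus at least $p|X|/2$ words of $T$ lie in no $Y_f$. One such word $x$ is not exceptional, and so $|U(x)|\ge p|U|/4$. If some $f\in\mathcal F$ belonged to $U(x)^N$, then $x$ would lie in $Y_f$. Hence $U'=U(x)$ has the required property. ∎

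### Proof of Lemma 2.4

Put $\sigma=16/(p\epsilon)$. Let $s$ be the largest power of two not exceeding $p\ell^2/(8\sigma^2)$, and let $k=2Q^2/s$. This $k$ lies in the stated range for large $\ell$. Fragility passes to supersets, so we may assume that rows enter $R$ with probability exactly $p$.

Let $\mathbb F$ be the field with $Q$ elements, and let $\chi(z)=(-1)^{\operatorname{Tr}z}$. For a function $g:\mathbb F\to\mathbb F$ with $g(0)=1$, we use the Maiorana–McFarland form
$$A_{(x,y),(\xi,\zeta,\gamma)}=Q^{-1}\chi\big(\xi x+\zeta y+\gamma(xy+g(y))\big).$$
Consider two columns whose indices differ by $(\xi,\zeta,\gamma)\ne0$. If $\gamma=0$, they are orthogonal. Otherwise the sum over $x$ vanishes unless $y=\xi/\gamma$, and their inner product is $\pm1/Q$.

Fix an additive subgroup $E\subset\mathbb F$ of size $s$. For an $\mathbb F_2$-linear map $L:\mathbb F\to\mathbb F$, define
$$\pi(x,y)=\big(x+E,\ xy+g(y)+Ly\big)\in\Gamma:=(\mathbb F/E)\times\mathbb F,\qquad S=\pi^{-1}(0).$$
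With $x_y=(g(y)+Ly)/y$, we have $S=\{(x_y,y):y\ne0,\ x_y\in E\}$. In particular $|S|<Q$. Call $L$ *good* if $S\subseteq R$, $|S|\ge\sigma s/2$, and every other fibre of $\pi$ has at most $4s$ points.

*Step 1: if some $L$ is good, then $R$ is fragile.*

Take adjoints and orthogonal complements with respect to the trace form, and let
$$V_0=\{(\xi,L^*\gamma,\gamma):\xi\in E^\perp,\ \gamma\in\mathbb F\}.$$
This group has $|\Gamma|=Q^2/s$ elements. For $v\in V_0$ we have $A_{\omega,j+v}=A_{\omega,j}\,\chi_v(\pi(\omega))$, where $\chi_v$ runs through the characters of $\Gamma$.

Given $J$, choose $j$ so that $V=\{v\in V_0:j+v\in J\}$ has $|V|\ge p|\Gamma|/2$. Let $z$ be the sum of the columns indexed by $j+V$, and let $F=\sum_{v\in V}\chi_v$. Then $|z_\omega|=|F(\pi(\omega))|/Q$ and $F(0)=|V|$, while Parseval's identity gives $\sum_\Gamma F^2=|\Gamma||V|$. Therefore
$$\frac{\|z_{S^c}\|_2^2}{\|z_S\|_2^2}\le\frac{4s|\Gamma||V|}{(\sigma s/2)|V|^2}\le\frac{16}{p\sigma}=\epsilon .$$
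Take the coefficient vector equal to $-z_S$ on $I_S$ and to $1$ on $A_{j+V}$. It is $k$-sparse, its norm is at least $\|z_S\|_2$, and its image is $z_{S^c}$. This proves the claim.

*Step 2: a change of measure.*

Let the values $g(y)$, $y\ne0$, be uniform and independent of each other and of $R$. For fixed $L$ and $y\ne0$, set
$$w_y=\begin{cases}\sigma/p,&x_y\in E,\ (x_y,y)\in R,\\ 0,&x_y\in E,\ (x_y,y)\notin R,\\ w_*:=(Q-\sigma s)/(Q-s),&x_y\notin E.\end{cases}$$
For large $\ell$ we have $0<w_*\le1$. The $w_y$ are independent and have mean one. Let $P_L$ be the probability measure with density $W_L=\prod_{y\ne0}w_y$.

Under $P_L$, we have $S\subseteq R$ almost surely, and the $x_y$ are independent. Each value in $E$ has probability $\sigma/Q$, and each other value has probability at most $1/Q$. Hence $|S|\ge\sigma s/2$ with probability $1-o(1)$.

Now consider the fibre over $(b+E,b')\ne0$. It has at most $s$ points with $y=0$. For $y\ne0$, it has one point if $x_y\in b+b'/y+E$ and none otherwise. This coset equals $E$ for at most $s$ values of $y$. For every other $y$, the event has probability at most $s/Q$. By Chernoff's bound, the fibre has more than $4s$ points with probability at most $e^{-s/3}$. Since $Q^2e^{-s/3}\to0$,
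$$P_L(L\text{ is good})=1-o(1)\quad\text{uniformly in }L.\tag{3}$$

*Step 3: the second moment.*

Let $Z$ be the average of $W_L$ over all $L$, so that $\mathbb EZ=1$. Fix $L$ and $L'$, and put $\Delta=L+L'$. Then $x_y+x_y'=(\Delta y)/y$.

If $(\Delta y)/y\notin E$, then $(w_y-w_*)(w'_y-w_*)=0$, and so $\mathbb E\,w_yw'_y=2w_*-w_*^2\le1$. For the other $y$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,w_yw_y'\le1+\kappa/Q,\qquad\kappa=\sigma^2s/p\le\ell^2/8 .$$
Each of these other $y$ lies in the kernel of one of the $s$ maps $y\mapsto\Delta y+by$, $b\in E$.

For uniform $L$ and $L'$, each such map is a uniform linear map. There are at most $4\cdot2^{\ell^2/4}$ subspaces of dimension $\ell/2$, and a uniform map annihilates a given one with probability $2^{-\ell^2/2}$. So, except with probability at most $4s\,2^{-\ell^2/4}$, all $s$ kernels have fewer than $\sqrt Q$ elements. It follows that
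$$\mathbb EZ^2\le e^{\kappa s/\sqrt Q}+4s\,2^{-\ell^2/4}e^{\ell^2/8}=1+o(1).$$

Let $\mathcal B$ be the event that no $L$ is good. By (3),
$$P(\mathcal B)\le\mathbb E[Z\mathbf 1_{\mathcal B}]+\mathbb E|Z-1|=o(1).$$
Fix $g$ with $P(\mathcal B\mid g)\le P(\mathcal B)$ and apply Step 1. ∎

### Proof of Theorem 3.1

The product structure below comes from the partite method of Nešetřil and Rödl [18]. The use of concentration to find approximate configurations goes back to Gromov and Milman [19].

Since $N$ is even, the pairs in $[N]$ can be partitioned into perfect matchings $F_1,\dots,F_{N-1}$. Let $U=(\{\pm1\}^h)^{N-1}$, and write its elements as $u=(u_1,\dots,u_{N-1})$. Call $(u^1,\dots,u^N)\in U^N$ a *model* of $G$ if
$$\Big|\frac Mh\langle u^i_t,u^j_t\rangle-G_{ij}\Big|\le\epsilon\quad\text{whenever }\{i,j\}\in F_t .$$

*Step 1: for large $h$, every $U'\subseteq U$ of density at least $p/4$ contains a model of every $G$.*

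The pairs in $F_t$ are disjoint. We can therefore choose $z^1,\dots,z^N\in U$ with $|h^{-1}\langle z_t^i,z_t^j\rangle-G_{ij}/M|\le1/h$ for all $t$ and all $\{i,j\}\in F_t$.

For uniform $u\in U$, concentration of the Hamming distance [20, Proposition 2.1.1] gives
$$P\big(\operatorname{dist}(u,U')\ge\epsilon h/8\big)\le\frac4p\,e^{-\epsilon^2h/(64N)}.$$
Fix $h\ge2/\epsilon$ so large that this is less than $1/N$. Each entrywise product $u\odot z^i$ is uniform. So, for some $u$, every $u\odot z^i$ is within distance $\epsilon h/8$ of some $u^i\in U'$. Multiplication by $u$ preserves the inner products, and moving to the $u^i$ changes each by at most $\epsilon h/2$. Thus $(u^1,\dots,u^N)$ is a model.

*Step 2: the dictionary.*

Take $m$ and $c$ from Lemma 2.3. For $x\in[N]^m$, let $\pi_t(x)\in F_t^m$ be obtained by replacing each letter with the pair of $F_t$ that contains it. With standard basis vectors $e$, define
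$$\phi_x=\sqrt{1-(N-1)M}\;e_x\ \oplus\ \bigoplus_{t=1}^{N-1}\sqrt{M/h}\;e_{\pi_t(x)}\otimes c_t(x).$$
These are $d=N^m$ unit vectors.

Two distinct words $x,y$ have different letters $i,j$ in some coordinate, and $\pi_t(x)=\pi_t(y)$ forces $\{i,j\}\in F_t$. So at most one $t$ contributes to $\langle\phi_x,\phi_y\rangle$, and $M(\Phi)\le M$. On a line, $\pi_t(x^i)=\pi_t(x^j)$ holds exactly when $\{i,j\}\in F_t$, and for that $t$,
$$\langle\phi_{x^i},\phi_{x^j}\rangle=\frac Mh\langle c_t(x^i),c_t(x^j)\rangle .$$
By Lemma 2.3 and Step 1, every $T$ with $|T|\ge pd$ contains a line on which $c$ is a model of $G$. Its atoms have the required Gram matrix.

*Step 3: the dimension.*

Put $\epsilon'=\min(\epsilon,M)/3$, and run the construction with $M-\epsilon'$ and $\epsilon'$. The Johnson–Lindenstrauss lemma, followed by normalization, gives unit vectors in dimension $O(\epsilon'^{-2}\ln d)$ whose inner products differ from the original ones by at most $\epsilon'$. Their coherence is at most $M$. Every admissible $G$ is within $\epsilon'$ of a matrix admissible for $M-\epsilon'$, so the total error is at most $\epsilon$. ∎

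### Proof of Corollary 3.3

The function $kM/(1-(k-1)M)$ increases from $0$ to $k/2>1$ as $M$ goes from $0$ to $1/(k+1)$. Choose $M$ in this interval so that the value lies strictly between $\rho$ and $\rho'$. Apply Theorem 3.1 with the even $N\in\{k+1,k+2\}$. The dictionary satisfies (2c) with $\rho'$, and hence also (2b) and (2a) with $\rho'$.

Every subdictionary with at least $pd$ atoms contains $k+1$ atoms whose pairwise inner products lie in $[-M,-M+\epsilon]$. Let $f$ be the sum of $k$ of them. Its correlation with each of these $k$ atoms lies between $0$ and $1-(k-1)(M-\epsilon)$. Its correlation with the remaining atom has modulus at least $k(M-\epsilon)$.

For small $\epsilon$, the last bound exceeds $\rho\big(1-(k-1)(M-\epsilon)\big)$. So the most correlated atom outside the support is an admissible first choice. When $\rho=1$, no atom of the support is admissible. After a wrong first choice, $k$ iterations cannot cover the support. ∎

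### Proof of Theorem 3.4

The recursion resembles Zykov's construction of triangle-free graphs with large chromatic number [21]. Apply Lemma 2.4 with $p=4^{-r}$ and large $\ell$. Call a set of atoms *stable* if its lower RIC of order $k$ is less than $1-\epsilon$. Subsets of stable sets are stable.

*Step 1: extending a dictionary.*

Let $\Psi$ have $D\le Q^{10r}$ atoms and coherence at most $1/Q$, and let $\mu$ be a probability measure on its atoms. Take $Q^6$ mutually orthogonal copies of $\Psi$, and call their $B=Q^6D$ atoms *old*. Let $\bar\mu$ be the average of the copies of $\mu$.

Draw $B$ independent tuples $(\psi_\omega)$. Each consists of $Q^2$ independent samples from $\bar\mu$, indexed by the rows of $A$. A tuple is *proper* if its entries lie in different copies. This has probability at least $1-Q^{-2}$, and a proper tuple is orthonormal. For each proper tuple, add a block of $Q^3$ *new* atoms
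$$\sum_\omega A_{\omega j}\psi_\omega,\qquad j\text{ a column index of }A .$$
The resulting dictionary has at most $Q^{10}D$ atoms. For large $\ell$, the following two properties hold together with positive probability.

(i) *Any two proper tuples use fewer than $Q$ copies in common.* Given one tuple, each entry of another falls in one of its copies with probability at most $Q^{-4}$. So (i) fails with probability at most $B^2\binom{Q^2}{Q}Q^{-4Q}\le B^2Q^{-2Q}=o(1)$.

(ii) *For every set $T$ of old atoms with $\bar\mu(T)\ge p$, fewer than $pB/4$ tuples are improper or have a non-fragile row set $\{\omega:\psi_\omega\in T\}$.* For fixed $T$, a tuple has one of these defects with probability at most $\theta=\theta_\ell+Q^{-2}$. A union bound over $T$ and over sets of tuples shows that (ii) fails with probability at most $4^B\theta^{pB/4}=o(1)$.

Fix such tuples. The new dictionary has coherence at most $1/Q$, for the following reasons.

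- Within a block, the Gram matrix is that of $A$.
- An old atom is orthogonal to all but at most one entry of a proper tuple, so its inner product with a new atom has modulus at most $1/Q$.
- For atoms in different blocks, (i) leaves fewer than $Q$ nonzero terms, each of modulus at most $Q^{-2}$.

We also have the following property.

$(\ast)$ *No stable set has both $\bar\mu$-measure at least $p$ and at least a fraction $p$ of the new atoms.*

Indeed, (ii) shows that there are at least $3B/4$ blocks. A set with a fraction $p$ of the new atoms has density at least $p/2$ in at least $3pB/8$ blocks. If its $\bar\mu$-measure is at least $p$, then by (ii) one of these blocks has a fragile row set $R$. The set then contains an isometric copy of $[I_R,A_J]$ with $|J|\ge pQ^3/2$, so it is not stable.

*Step 2: induction.*

For $0\le b\le r$ we construct a dictionary with at most $Q^{10b}$ atoms and coherence at most $1/Q$. It carries a probability measure $\mu_b$ such that any $b$ stable sets leave measure at least $4^{-b}$ uncovered. For $b=0$, a single atom suffices.

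Given the dictionary for $b<r$, apply Step 1. Let $\mu_{b+1}$ be the average of $\bar\mu_b$ and the uniform measure on the new atoms. Suppose that stable sets $T_1,\dots,T_{b+1}$ leave $\mu_{b+1}$-measure less than $4^{-b-1}$ uncovered. Then they leave less than $4^{-b}/2$ of each of the two measures uncovered.

One of them, say $T_{b+1}$, therefore contains at least a fraction $1/(2r)\ge p$ of the new atoms. By the induction hypothesis in each copy, $T_1,\dots,T_b$ leave $\bar\mu_b$-measure at least $4^{-b}$ uncovered. Hence $\bar\mu_b(T_{b+1})\ge4^{-b}/2\ge p$, contrary to $(\ast)$.

For $b=r$, we obtain a dictionary that cannot be covered by $r$ stable sets. It has $Q^6\le d\le Q^{10r}$ atoms. Thus $d^{1/(10r)}\le k\le d$ and
$$\nu_k\le\sqrt k\,M(\Phi)\le\sqrt{C(p,\epsilon)}/\ell\le C/\ln d .\qquad∎$$

### Proof of Proposition 3.5

We may assume that $r<d$ and $\nu:=\nu_k>0$. Put $p=1/r$, $\beta=(1+\eta)^{1/5}$, $H=\Phi^{\mathsf T}\Phi-I$, and
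$$K=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt k\}.$$
The $k$ entries of largest modulus in a row of $H$ have Euclidean norm at most $\nu$, and the others have modulus at most $\nu/\sqrt k$. Hence
$$\|Hz\|_\infty^2\le2\nu^2\big(\|z\|_2^2+\|z\|_1^2/k\big).\tag{4}$$

*Step 1: short descriptions of level sets.*

Let $\lambda=2\ln(ed)$ and $q=\lambda/(\lambda-1)$, and define
$$\mathcal E(u)=\|u\|_2^2+e(\lambda-1)\|u\|_q^2/k .$$
Then $\mathcal E\le e\lambda$ on $K$, and $\|z\|_1^2\le e\|z\|_q^2$ for all $z$. For $1<q\le2$, the value $\|u+z\|_q^2$ exceeds its tangent approximation at $u$ by at least $(q-1)\|z\|_q^2$ [22]. So if $\hat u$ minimizes $\mathcal E$ on a closed convex set $\mathcal P$, then (4) gives
$$\mathcal E(u')-\mathcal E(\hat u)\ge\|H(u'-\hat u)\|_\infty^2/(2\nu^2)\qquad(u'\in\mathcal P).\tag{5}$$

Put $t_l=2\nu\beta^{-l}$ and $\alpha_l=(t_l-t_{l+1})/2$. Given $u\in K$, start with $\mathcal P=\mathbb R^d$, and let $\hat u$ always denote the minimizer of $\mathcal E$ on $\mathcal P$. Stage $l=1,2,\dots$ runs as follows. While some index $i$ and sign satisfy $\pm(H(u-\hat u))_i>\alpha_l$, record them and intersect $\mathcal P$ with
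$$\{u':\pm(H(u'-\hat u))_i\ge\alpha_l\}.$$
When there is no such index, record a stop symbol.

The set $\mathcal P$ always contains $u$. By (5), the numbers $m_l$ of updates in the stages satisfy
$$\sum_lm_l\alpha_l^2\le2e\lambda\nu^2.\tag{6}$$
After stage $l$, the record has length $L_l=\sum_{j\le l}(m_j+1)$ over an alphabet of $2d+1$ symbols. It determines the set $S_l=\{i:|(H\hat u)_i|>t_l-\alpha_l\}$. With $v=Hu$,
$$\{i:|v_i|>t_l\}\subseteq S_l\subseteq\{i:|v_i|>t_{l+1}\}.$$

*Step 2: sampling.*

Assign the atoms to the $r$ parts independently and uniformly. For a part $T$ and a fixed set $S$, we have $\mathbb E\beta^{|T\cap S|}\le e^{p|S|(\beta-1)}\le\beta^{\beta p|S|}$. With $\kappa=3\ln(2d)/\ln\beta$, this gives
$$P\big(|T\cap S|>\beta p|S|+\kappa L\big)\le(2d)^{-3L}.$$
The sum of these probabilities over all parts and all records of all lengths $L\ge1$ is at most $r/d^2<1$. Fix a partition for which none of the events occurs.

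For each part $T$, each $u\in K$ and each $t\in[t_l,t_{l-1})$, we now have
$$\#\{i\in T:|v_i|>t\}\le\beta p\,\#\{i:|v_i|>t/\beta^2\}+\kappa L_l .$$
The left side vanishes for $t\ge t_0$, by (4). For $\theta\ge0$, multiply by $2(t-\beta^2\theta)_+$ and integrate to obtain
$$\sum_{i\in T}(|v_i|-\beta^2\theta)_+^2\le\beta^5p\sum_i(|v_i|-\theta)_+^2+\tau^2 .\tag{7}$$
Here we may take $\tau=C'_\eta\nu\ln d$, because (6) gives
$$\kappa\sum_l(t_{l-1}^2-t_l^2)L_l=\kappa\sum_lt_{l-1}^2(m_l+1)=O_\eta(\nu^2\ln^2d).$$

*Step 3: duality.*

Let $a$ be a $k$-sparse unit vector supported in $T$, so that $a\in K$. By (7), for all $u\in K$,
$$\langle a,Hu\rangle\le\min_{\theta\ge0}\Big(\beta^2\sqrt k\,\theta+\sqrt{\beta^5p}\,\big\|(|Hu|-\theta)_+\big\|_2\Big)+\tau .$$
The support function of an intersection of two norm balls is the infimal convolution of their support functions. The minimum therefore equals $\max_{w\in W}\langle w,Hu\rangle$, where
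$$W=\{w:\|w\|_1\le\beta^2\sqrt k,\ \|w\|_2^2\le\beta^5p\}\subseteq2K .$$
By the minimax theorem, a single $w\in W$ satisfies $\langle a-w,Hu\rangle\le\tau$ for all $u\in K$. Take $u=-(a+w)/3$. Since $H\succeq-I$,
$$\|\Phi a\|_2^2-1=a^{\mathsf T}Ha\ge w^{\mathsf T}Hw-3\tau\ge-(1+\eta)p-3\tau .\qquad∎$$
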